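# Sharp Storage and Recall Laws for Forgetting Learning in Bidirectional Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leung and Chan gave a sufficient condition for a recent random library pair to be a fixed point of a bidirectional associative memory (BAM) under forgetting learning. We obtain an asymptotically exact formula for the probability that any prescribed set of pairs is stored. It holds for constant or time-varying forgetting, provided that the memory span and the smaller layer exceed fixed powers of the logarithm of the larger layer. For layer sizes $N\le T$, the best capacity over all deterministic forgetting schedules is then $N/(2e\log T)$ for pairs taken one at a time, and $N/(2e\log NT)$ for all of them together.

For proportional layers and constant forgetting in the steady state, we also find the critical overlap that a random stimulus needs with a stored pair whose weight tends to $a\in(0,1)$. Above it, recall is exact after $O(\log\log n)$ updates, where $n$ is the input dimension. Below it, recall fails for $(\log n)^{1/25}$ updates, and fails forever if $a<2/\pi$. The last case includes the oldest pair at full capacity.

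## 1 Introduction

An associative memory that learns without end must discard old items. Two things then need to be known: which items are still stored, and how good a stimulus must be to bring one of them back. We study both for the BAM of Kosko (1988).

The BAM has a layer $F_X$ of $n$ bipolar neurons, a layer $F_Y$ of $p$ bipolar neurons, and a $p\times n$ connection matrix $W$. Starting from a stimulus in $F_X$, retrieval alternates the two updates

$$Y\leftarrow \operatorname{sgn}(WX),\qquad X\leftarrow \operatorname{sgn}(W^\top Y). \tag{1.1}$$

A neuron with zero input keeps its state. A pair is *stored* if it is a fixed point of both updates. It is *recalled* if it is stored and the process reaches it.

Forgetting learning starts from the zero matrix. At time $t$ it multiplies the matrix by a deterministic factor $\alpha_t\in(0,1]$ and adds the outer product of the new library pair. We index the pairs by age, so that $(X_0,Y_0)$ is the newest. At time $t$,

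$$W=\sum_{h=0}^{t-1}\lambda_hY_hX_h^\top,\qquad \lambda_h=\alpha_t\alpha_{t-1}\cdots\alpha_{t-h+1},\qquad \lambda_0=1 .\tag{1.2}$$

We call $L=\sum_h\lambda_h^2$ the *memory span*. A constant factor $\alpha$ gives $\lambda_h=\alpha^h$. The components of the pairs are independent uniform signs. Put $N=\min(n,p)$ and $T=\max(n,p)$. Throughout, $N\to\infty$ and $N\ge(\log T)^8$.

For constant $\alpha$ and $p=rn$ with $r$ fixed, Leung and Chan (1997) proved that the pair of age $k$ is stored with probability tending to one if

$$\alpha^{2k}(1-\alpha^2)N>2\log N. \tag{1.3}$$

The best $\alpha$ then permits ages up to about $N/(2e\log N)$. Their result has no converse, treats one pair at a time, and does not address noisy stimuli.

More is known for the Hopfield network without forgetting. McEliece et al. (1987) found the capacities $n/(2\log n)$ and $n/(4\log n)$ by Poisson approximation; see Bovier (1999) for upper bounds. Komlós and Paturi (1988) proved that a linear number of arbitrary errors is corrected in $O(\log\log n)$ steps. Burshtein (1994) treated random errors at any fixed rate below $1/2$. Leung et al. (1997) studied error correction in second-order BAM.

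Forgetting has mostly been analyzed by replica or mean-field methods that allow errors in the retrieved item (Mézard et al. 1986; Pereira-Obilinovic et al. 2021; Lepre 2026). For bounded synapses, Marinari (2019) observed numerically that basins of attraction shrink with age.

Let $\phi$ and $Q$ be the density and upper tail of the standard normal law, and set

$$\Lambda_k=p\,Q\big(\lambda_k\sqrt{n/L}\big)+n\,Q\big(\lambda_k\sqrt{p/L}\big). \tag{1.4}$$

**Theorem 1.** *Suppose that $L\ge(\log T)^5$. Uniformly in the forgetting factors, the time $t$, and the set $K$ of ages,*

$$\operatorname{Prob}(\text{every pair with age in }K\text{ is stored})=\exp\Big\{-\sum_{k\in K}\Lambda_k\Big\}+o(1).$$

In this range, $\Lambda_k\to0$ is therefore necessary and sufficient for the conclusion of Leung and Chan. It is strictly weaker than condition 1.3. For constant $\alpha$, the restriction on $L$ excludes only memories whose stored ages are $O((\log T)^6)$.

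Our second theorem passes from storage to recall. Define

$$G(x)=\frac{1-2Q(x)}{2\phi(x)}=x+\frac{x^3}{3}+\frac{x^5}{15}+\cdots,\qquad s_{v+1}=a\sqrt{\frac{v+1}{v}}\;G(s_v)\quad(v\ge1). \tag{1.5}$$

For $a\in(0,1)$, lemma 4 gives a number $s_*(a)\in(0,\infty)$ such that $s_v\to0$ when $0\le s_1<s_*(a)$ and $s_v\to\infty$ when $s_1>s_*(a)$. A *random stimulus of overlap $\mu$* is obtained by flipping each component of $X_k$ independently with probability $(1-\mu)/2$.

**Theorem 2.** *Let $p=rn$ with $r$ fixed, and use a constant factor $\alpha=\alpha(n)$. Suppose that $\alpha^t\to0$, $L\ge(\log T)^5$, and $\alpha^k\to a\in(0,1)$. There are $\rho,C>0$, depending only on $a$ and $r$, for which the following statements about the pair of age $k$ hold.*

*(a) With probability $e^{-\Lambda_k}+o(1)$, it is recalled within $C\log\log n$ updates from every stimulus with at most $\rho n$ errors.*

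*For a random stimulus of overlap $\mu\in[0,1]$, suppose that $\mu\alpha^k\sqrt{n/L}\to s\in[0,\infty]$.*

*(b) If $s>s_*(a)$, it is recalled within $C\log\log n$ updates with probability $e^{-\Lambda_k}+o(1)$.*

*(c) If $s<s_*(a)$, the probability of recall within $(\log n)^{1/25}$ updates tends to zero. If also $a<2/\pi$, the probability that it is ever recalled tends to zero.*

Thus, above the threshold, recall is asymptotically as likely as storage, even inside the critical window of theorem 1. Recursion 1.5 is in the spirit of the statistical neurodynamics of Amari and Maginu (1988). Its factor $\sqrt{(v+1)/v}$ reflects the movement of the crosstalk toward newer pairs at each update.

Section 2 proves theorem 1 and determines the best forgetting schedule (corollary 1). Section 3 proves theorem 2 and determines the capacity for noisy stimuli (corollary 2). Section 4 concludes.

## 2 Storage Properties of Forgetting Learning

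We use the following conventions.

- All parameters other than those declared fixed may depend on $n$. "With high probability" means with probability tending to one.
- A *site* $\omega$ consists of a neuron and an age $k$.
- For neuron $j$ of $F_Y$, the *margin* of the site is $y_{jk}(WX_k)_j=\sqrt{nL}\,(z_\omega+U_\omega)$, where
$$z_\omega=\lambda_k\sqrt{n/L},\qquad U_\omega=\frac1{\sqrt{nL}}\sum_{h\ne k}\lambda_h\,y_{jk}y_{jh}\langle X_h,X_k\rangle .$$
The definitions for $F_X$ are symmetric.
- A pair is stored exactly when all its $n+p$ margins are nonnegative.

The variable $U_\omega$ is a weighted sum of independent signs with variance at most one. Hoeffding's inequality gives the estimate used by Leung and Chan,

$$\operatorname{Prob}(U_\omega<-x)\le e^{-x^2/2}\qquad(x\ge0). \tag{2.1}$$

To sharpen it, we quote a Gaussian approximation theorem.

**Lemma 1** (Zaitsev 1987; see also lemma 8 of Xiao and Wu 2011). *Let $S$ be a sum of independent centered vectors $\xi$ in $\mathbb R^d$, each satisfying*

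$$\big|E\langle\xi,u\rangle^2\langle\xi,v\rangle^{m-2}\big|\le\tfrac12m!\,\tau^{m-2}\|v\|^{m-2}E\langle\xi,u\rangle^2$$

*for all $m\ge3$ and all $u,v$. Let $Z$ be centered Gaussian with the covariance of $S$. For every Borel set $B$ with $\delta$-neighborhood $B^\delta$,*

$$\operatorname{Prob}(S\in B)\le\operatorname{Prob}(Z\in B^\delta)+C_de^{-\delta/(C_d\tau)},$$

*and the same holds with $S$ and $Z$ exchanged.*

**Lemma 2.** *Let $L\ge(\log T)^5$, and fix $d$ and $A$. Uniformly over distinct sites $\omega_1,\dots,\omega_d$ and numbers $x_l\ge0$,*

$$\operatorname{Prob}(U_{\omega_l}<-x_l\text{ for all }l)=(1+o(1))\prod_lQ(x_l)+O(T^{-A}).$$

**Proof of Lemma 2.** Let $K_0$ be the set of ages of the sites, and condition on the pairs with these ages. Outside an event of probability $O(T^{-A})$, all distinct $h,k\in K_0$ satisfy

$$|\langle X_h,X_k\rangle|\le\sqrt n\log T,\qquad |\langle Y_h,Y_k\rangle|\le\sqrt p\log T .$$

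The terms with $h\in K_0$ then contribute at most $d(\log T)^{-3/2}$ to each $U_{\omega_l}$.

The remaining terms form the vector $S=L^{-1/2}\sum_{h\notin K_0}\lambda_h\eta_h$, where the $\eta_h$ are independent and identically distributed. Each coordinate of $\eta_h$ has the law of a normalized sum of independent signs. The covariance of two coordinates is:

- zero, for different neurons of one layer;
- $\pm\langle X_k,X_{k'}\rangle/n$ or $\pm\langle Y_k,Y_{k'}\rangle/p$, for one neuron and two ages $k,k'$;
- $\pm(np)^{-1/2}$, for neurons of different layers.

Hence both $\eta_h$ and $S$ have covariance $I+O((\log T)^{-3})$.

We have $E\|\eta_h\|^m\le C_d^m m!$ and $\|u\|^2\le2E\langle\eta_h,u\rangle^2$. The summands of $S$ therefore satisfy the hypothesis of lemma 1 with $\tau=O(L^{-1/2})$. Take $\delta=1/\log T$, which makes the error in lemma 1 $O(T^{-A})$. Up to such an error, the conditional probability lies between the two numbers

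$$\operatorname{Prob}(Z_l<-x_l\pm2\delta\text{ for all }l).$$

On $[-\log T,\log T]^d$, the density of $Z$ is $1+o(1)$ times the standard normal density. Outside this cube, both laws have mass $O(T^{-A})$. Finally, $Q(x\pm2\delta)=(1+o(1))Q(x)$ for $0\le x\le(\log T)^{2/3}$, and for larger $x$ both sides are $O(T^{-A})$. ∎

**Proof of Theorem 1.** By passing to subsequences, we may assume that $\sum_{k\in K}\Lambda_k\to B\in[0,\infty]$. If $|K|>n$, some $k\in K$ has $\lambda_k^2\le L/n$, so $\Lambda_k\ge pQ(1)\to\infty$. It then suffices to treat $K=\{k\}$. We may thus assume that there are at most $2T^2$ sites.

Let $B<\infty$. Each threshold $z_\omega$ is shared by at least $N$ sites, so $\max_\omega Q(z_\omega)\to0$. Apply lemma 2 with $A=2d+1$. The $d$th factorial moment of the number of sites with $U_\omega<-z_\omega$ is

$$(1+o(1))\sum_{\omega_1,\dots,\omega_d\ \mathrm{distinct}}\ \prod_lQ(z_{\omega_l})+o(1)\longrightarrow B^d .$$

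This number is therefore asymptotically Poisson, and it vanishes with limiting probability $e^{-B}$.

Let $B=\infty$, and fix $B'<\infty$. Replace each $z_\omega$ by $z'_\omega=\max(z_\omega,\zeta)$, with $\zeta$ chosen so that $\sum_\omega Q(z'_\omega)=B'$. The same argument shows that no site has $U_\omega<-z'_\omega$ with limiting probability $e^{-B'}$. This bounds the storage probability from above, and $B'$ is arbitrary. ∎

The next lemma needs no assumption on the span.

**Lemma 3.** *If $N\lambda_k^2/L\to0$, the probability that the pair of age $k$ is stored tends to zero.*

**Proof of Lemma 3.** We may take $n=N$. Given $Y_k$ and all the $X_h$, the margins in $F_Y$ are independent. Each is $\lambda_kn$ plus a weighted sum of signs with variance

$$\sigma^2=\sum_{h\ne k}\lambda_h^2\langle X_h,X_k\rangle^2.$$

If $\sigma\ge2\lambda_kn$, symmetry and the Paley–Zygmund inequality make each margin negative with probability at least $3/32$. The pair is then stored with probability at most $(29/32)^p$.

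Put $g_h=\langle X_h,X_k\rangle/\sqrt n$. If $\sigma<2\lambda_kn$, the average of the $g_h^2$ with weights proportional to $\lambda_h^2$ is below $\eta=4n\lambda_k^2/(L-\lambda_k^2)$, which tends to zero. At least half the weight must then lie on indices with $g_h^2<2\eta$. By Markov's inequality, this has probability at most $2\operatorname{Prob}(g_h^2<2\eta)\to0$. ∎

For constant $\alpha$ we have $(h+1)\alpha^{2h}\le L$ for $h<t$, so $\alpha^{2k}\le2^{-\lfloor k/\lceil2L\rceil\rfloor}$. Lemma 3 thus excludes ages above a constant multiple of $L\log N$. This justifies the remark on short spans after theorem 1.

We can now optimize the forgetting factors. Put

$$C_1=\frac{N}{2e\log T},\qquad C_2=\frac{N}{2e\log(NT)} .$$

**Corollary 1.** *Fix $\delta\in(0,1)$.*

*(a) There is a constant factor for which, at any given time, each pair of age at most $(1-\delta)C_1$ is stored with high probability. There is also one for which all pairs of age at most $(1-\delta)C_2$ are stored simultaneously with high probability.*

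*(b) For every sequence $(\alpha_t)$, there are arbitrarily late times at which some pair of age at most $(1+\delta)C_1$ is stored with probability $o(1)$. There are also arbitrarily late times at which the pairs of age at most $(1+\delta)C_2$ are all stored with probability $o(1)$.*

**Proof of Corollary 1.** For part (a), take $m=\lfloor(1-\delta)C_i\rfloor$ and $\alpha^2=m/(m+1)$. Every $k\le m$ has $\lambda_k^2/L\ge1/(e(m+1))$. Apply inequality 2.1 and sum over at most $2T$ sites if $i=1$, or at most $2NT$ sites if $i=2$.

For part (b), let $k=\lceil(1+\delta/3)C_i\rceil$ and $m=\lfloor\delta C_i/3\rfloor$. Put $b_j=(\alpha_1\cdots\alpha_j)^{-1}$ and $A_t=\sum_{j\le t}b_j^2$. At time $t$ we have $\lambda_k^2/L=b_{t-k}^2/A_t$. We claim that this is at most $1/(ek)$ for infinitely many $t$. The argument is the classical one for oscillation of difference equations (Erbe and Zhang 1989).

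If the claim fails, then for all large $j$,

$$1-\frac{A_{j-1}}{A_j}>\frac{A_{j+k}}{ek\,A_j}.$$

Thus $q=\liminf_j A_j/A_{j-1}$ is finite, and $1-1/q\ge q^k/(ek)$. This contradicts

$$\max_{q\ge1}\,(1-1/q)q^{-k}=\frac{k^k}{(k+1)^{k+1}}<\frac1{ek}.$$

Take such a time $t>k+m$. If $L\ge(\log T)^5$, every age $h\in[k,k+m]$ has $\Lambda_h\ge TQ(\sqrt{N/(ek)})$. For $i=1$ this bound diverges. For $i=2$, $m$ times this bound diverges. Theorem 1 finishes this case.

If $L<(\log T)^5$, wait until time $t+m$. The pair then has age $k+m$. Since $b_j$ is nondecreasing, its squared weight divided by the span is at most

$$\frac{b_{t-k}^2}{mb_t^2}\le\frac{(\log T)^5}{ekm}=o(1/N).$$

Lemma 3 applies. ∎

For $p=rn$, the value $N/(2e\log N)$ is therefore optimal for a single pair, and simultaneous storage achieves asymptotically half of it.

Theorem 1 also gives the lower-order terms. Let $n=p$, $\alpha^2=k/(k+1)$, and $\alpha^{2t}\le1/n$. If

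$$\frac n{ek}=2\log(2n)-\log\log n-\log(4\pi)+2x+o(1),$$

then $\Lambda_k\to e^{-x}$, and the storage probability tends to $\exp\{-e^{-x}\}$. The transition lies about $n\log\log n/(4e\log^2n)$ pairs beyond the range of condition 1.3.

## 3 Recall from a Noisy Stimulus

We first establish the threshold of recursion 1.5.

**Lemma 4.** *The number $s_*(a)$ exists and is continuous on $(0,1)$.*

**Proof of Lemma 4.** The function $H(x)=G(x)/x$ increases strictly from $1$ to $\infty$ on $(0,\infty)$. Choose positive $\delta,v_0,B$ with

$$a\sqrt{1+1/v_0}\,H(\delta)<1<aH(B). \tag{3.1}$$

If $s_v<\delta$ for some $v\ge v_0$, then $s_v\to0$. If $s_v>B$ for some $v$, then $s_v\to\infty$. Both behaviors occur, and each is an open condition on $(a,s_1)$. By monotonicity, the corresponding sets of starting values are intervals $[0,s')$ and $(s'',\infty)$.

Suppose that $s'<s''$. Two starting values between them, with ratio $c>1$, give sequences that lie in $[\delta,B]$ for $v\ge v_0$. Their ratio never decreases. From $v_0$ on, each step multiplies it by at least $\min_{\delta\le x\le B}H(cx)/H(x)>1$, which is impossible. So $s'=s''$. Continuity follows from the openness of the two conditions. ∎

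Now assume the hypotheses of theorem 2. If $\Lambda_k\to\infty$, all its assertions follow from theorem 1. By passing to subsequences, we may therefore assume that $\Lambda_k$ is bounded. For large $n$, this gives

$$\alpha^{2k}N/L\ge(2-o(1))\log T,\qquad L\le n/\log n. \tag{3.2}$$

Constants in the rest of the proof may depend on $a$ and $r$.

### 3.1 Errors in the Worst Case

The contraction argument below follows Komlós and Paturi (1988). Lemma 2 allows us to use it inside the critical window.

**Lemma 5.** *There are $\rho,C>0$ such that the following holds with high probability. If the pair of age $k$ is stored and one layer has at most $\rho T$ wrong neurons, then the process that next updates the other layer reaches the pair within $C\log\log n$ updates.*

**Proof of Lemma 5.** Change the signs of the neurons so that $X_k$ and $Y_k$ have all components $+1$. Put $R=\sum_{h\ne k}\lambda_hY_hX_h^\top$ and $\ell(m)=m\log(eT/m)$. The function $\ell$ is increasing on $[1,T]$ and is at most $T$ there. We establish three events of high probability.

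*First event.* For all sets $I\subset F_X$ and $J\subset F_Y$, of sizes $m,f\ge1$,

$$|\mathbf 1_J^\top R\,\mathbf 1_I|\le18\sqrt{Tmf\,(\ell(m)+\ell(f))}. \tag{3.3}$$

Indeed, $\mathbf 1_J^\top R\mathbf 1_I=\sqrt{mf}\sum_{h\ne k}\lambda_hA_hB_h$, where the $A_h,B_h$ are independent normalized sums of signs. For $|\tau|\le1/2$,

$$Ee^{\tau\lambda_hA_hB_h}\le(1-\tau^2\lambda_h^2)^{-1/2}\le e^{\tau^2\lambda_h^2}.$$

Take $x=3(\ell(m)+\ell(f))\le6T$ and $\tau=\sqrt{x/(24T)}$. Since $L\le T$, we have $|\sum_h\lambda_hA_hB_h|>10\sqrt{Tx}$ with probability at most $2e^{-x}$. There are at most $e^{x/3}$ choices of sets with these sizes. The total failure probability is at most $2(\sum_me^{-2\ell(m)})^2\to0$.

*Second event.* Call a neuron *weak* if its margin is below one tenth of its mean. By inequalities 2.1 and 3.2, a given neuron is weak with probability at most $T^{-0.8}$. So there are at most $T^{1/4}$ weak neurons with high probability.

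*Third event.* No margin lies in $[0,T^{4/5}]$. To see this, apply lemma 2 with $d=1$ at $z_\omega$ and at $z_\omega(1-O(T^{-1/5}))$, and subtract. A given margin lies in the interval with probability $o(Q(z_\omega))+O(T^{-2})$. The sum over neurons tends to zero because $\Lambda_k$ is bounded.

Assume these three events. Let $F_X$ be wrong exactly on $I$, with $1\le m=|I|\le\rho T$. The input of neuron $j$ of $F_Y$ equals its margin minus $2\alpha^km+2(R\mathbf 1_I)_j$. For small $\rho$, every neuron that is not weak and is wrong after the update therefore has $(R\mathbf 1_I)_j\ge c_0T$, with a constant $c_0>0$.

Let there be $f$ such neurons. If $f\ge m$, inequality 3.3 applied to $m$ of them gives $c_0T\le18\sqrt{2T\ell(m)}$, which is false for small $\rho$. So $f<m$, and inequality 3.3 gives

$$f/T\le C(m/T)^2\log(eT/m)\le\tfrac12(m/T)^{3/2}.$$

The new number $m'$ of errors thus satisfies

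$$m'/T\le\max\{(m/T)^{3/2},\,2T^{-3/4}\}.$$

The same holds for updates of $F_X$. After $O(\log\log n)$ updates, at most $2T^{1/4}$ errors remain. By inequality 3.3 with a single output neuron, each input then differs from its margin by $O(T^{3/4}\sqrt{\log T})$. If the pair is stored, all margins exceed $T^{4/5}$, so the next two updates are exact. ∎

### 3.2 Random Errors

The *overlap vector* of a state $X$ of $F_X$ is the vector $w\in\mathbb R^t$ with $w_h=\sqrt{\lambda_h}\,\langle X_h,X\rangle/n$. For $F_Y$ the definition is analogous. Write $w=(w_k,w_\perp)$, let $D=\operatorname{diag}(\lambda_h)_{h\ne k}$, and put

$$\sigma(w)=\|D^{1/2}w_\perp\|,\qquad \hat s(w)=\sqrt{\lambda_k}\,w_k/\sigma(w),\qquad \theta=(\log n)^{-1/5}.$$

With $\tilde y_j=(\sqrt{\lambda_h}\,y_{jh})_h$, we have $(WX)_j=n\langle w,\tilde y_j\rangle$. However ties are resolved, the overlap vector $w'$ of the updated layer $F_Y$ is therefore a subgradient at $w$ of the convex function

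$$\Psi_Y(w)=\frac1p\sum_j|\langle w,\tilde y_j\rangle| .$$

Define $\Psi_X$ likewise. The two functions have the same expectation $\Psi$. The symmetrization and contraction inequalities (Ledoux and Talagrand 1991) give

$$E\sup_{\|w\|\le1}|\Psi_Y(w)-\Psi(w)|\le4\Big(\frac1p\sum_h\lambda_h\Big)^{1/2}\le4\sqrt{2L/p}=o(\theta^2).$$

So, with high probability,

$$|\Psi_X(w)-\Psi(w)|,\ |\Psi_Y(w)-\Psi(w)|\le\theta^2\|w\|\quad\text{for all }w. \tag{3.4}$$

This bound is uniform in $w$, so it applies to states that depend on the library pairs.

**Lemma 6.** *Assume inequality 3.4. Let $|\hat s(w)|\le B$ and $\sigma(w)\ge\|w_\perp\|/2>0$. Put $\gamma=\|w_\perp\|_3/\|w_\perp\|_2$, and suppose that $\beta=\theta+\gamma^{3/2}\le1/4$. Then the overlap vector after one update satisfies*

$$\Big\|w'-\Big(\sqrt{\lambda_k}\,(1-2Q(\hat s(w))),\ \ 2\phi(\hat s(w))\frac{Dw_\perp}{\sigma(w)}\Big)\Big\|\le C_B\beta .$$

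**Proof of Lemma 6.** Subgradients are unchanged by positive scaling, so take $\|w_\perp\|=1$. Then $\|w\|$ is bounded. With $g$ standard normal, let

$$\Gamma(w)=E\big|\sqrt{\lambda_k}\,w_k+\sigma(w)g\big| .$$

The vector subtracted in the lemma is $\nabla\Gamma(w)$. On the ball of radius $\beta$ about $w$ we have $\sigma\ge1/4$. The Hessian of $\Gamma$ therefore has bounded operator norm there, independently of the dimension.

We use the Berry–Esseen theorem in Wasserstein distance (Chen et al. 2011). For independent signs $\varepsilon_h$ and a 1-Lipschitz function $f$, it states that

$$\Big|Ef\Big(\sum_h c_h\varepsilon_h\Big)-Ef(\|c\|_2\,g)\Big|\le C\|c\|_3^3/\|c\|_2^2.$$

It gives $|\Psi-\Gamma|\le C(\gamma+\beta)^3\le8C\beta^2$ on the ball. With inequality 3.4, both $\Psi_X$ and $\Psi_Y$ are within $O_B(\beta^2)$ of $\Gamma$ there. For an update of $F_Y$ and any unit vector $\nu$,

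$$\beta\langle w',\nu\rangle\le\Psi_Y(w+\beta\nu)-\Psi_Y(w)\le\beta\langle\nabla\Gamma(w),\nu\rangle+O_B(\beta^2).$$

Take the supremum over $\nu$. Updates of $F_X$ are handled in the same way. ∎

Let $w^{(v)}$ be the overlap vector of the input to the $v$th update, and put $\hat s_v=\hat s(w^{(v)})$. Thus $w^{(1)}$ belongs to the stimulus.

**Lemma 7.** *Let $s<\infty$ and fix $B$. Then $\hat s_1\to s$ in probability. Moreover, with high probability, the following holds uniformly for $v\le\theta^{-1/5}$. If $|\hat s_1|,\dots,|\hat s_v|\le B$, then lemma 6 applies to $w^{(v)}$ with $\beta\le2\theta$, and*

$$\sigma(w^{(v+1)})=2\phi(\hat s_v)\sqrt{\frac v{v+1}}+o(1),\qquad \hat s_{v+1}=a\sqrt{\frac{v+1}v}\,G(\hat s_v)+o(1). \tag{3.5}$$

*The fraction of wrong neurons after the $v$th update is then $Q(\hat s_v)+o(1)$.*

**Proof of Lemma 7.** The stimulus is independent of the pairs with $h\ne k$. Hence $w_\perp^{(1)}=D^{1/2}g/\sqrt n$, where the coordinates $g_h$ are independent normalized sums of signs. Put

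$$\bar u_v=D^{v-1/2}g/\sqrt{2L}.$$

For $1\le i\le2\theta^{-1/5}+2$, the sum $\sum_{h\ne k}\lambda_h^ig_h^2$ has mean $(1+o(1))2L/i$ and variance at most $2L$. Apply Chebyshev's inequality with relative deviation $\theta$, and sum over $i$. Also note that $E\|\bar u_1\|_3^3=O(L^{-1/2})=o(\theta^3)$. With high probability, uniformly for $v\le\theta^{-1/5}+1$, we obtain

$$\|\bar u_v\|^2=\frac{1+o(1)}{2v-1},\qquad\|D^{1/2}\bar u_v\|^2=\frac{1+o(1)}{2v},\qquad\|\bar u_v\|_3\le\theta. \tag{3.6}$$

In particular, $\sigma(w^{(1)})\sim\sqrt{L/n}$. The empirical overlap of the stimulus with $X_k$ has mean $\mu$ and variance at most $1/n$. Hence $\hat s_1\to s$ in probability.

Assume equations 3.4 and 3.6. Define $u_v=c_vw_\perp^{(v)}$, where

$$c_1=\sqrt{n/(2L)},\qquad c_{v+1}=\frac{\|D^{1/2}u_v\|}{2\phi(\hat s_v)} .$$

We show by induction that

$$\|u_v-\bar u_v\|\le Mv\theta,\qquad M=C_B/\phi(B).$$

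For $v=1$ the two vectors are equal. If the bound holds at $v$, then $\sqrt v\,\|u_v-\bar u_v\|=O_B(\theta^{7/10})$. So $u_v$ also satisfies the first two estimates of equation 3.6. This gives $\sigma(w^{(v)})\ge\|w_\perp^{(v)}\|/2$ and $c_{v+1}\le1/(2\phi(B))$.

The third estimate gives $\gamma=O_B(\theta^{7/10})$, so $\gamma^{3/2}\le\theta$ for large $n$. Lemma 6 now yields

$$\|u_{v+1}-Du_v\|\le2c_{v+1}C_B\theta\le M\theta .$$

Since $\|D\|\le1$ and $\bar u_{v+1}=D\bar u_v$, the induction is complete.

Finally, $\sigma(w^{(v+1)})=\|D^{1/2}u_{v+1}\|/c_{v+1}$, which gives the first part of equation 3.5. Lemma 6 also gives $w_k^{(v+1)}/\sqrt{\lambda_k}=1-2Q(\hat s_v)+o(1)$. The remaining assertions follow. ∎

**Proof of Theorem 2.** Part (a) follows from theorem 1 and lemma 5.

For part (b), first let $s<\infty$, and start recursion 1.5 at $s_1=s$. By lemma 7, $\hat s_v\to s_v$ in probability for every fixed $v$. Choose $v$ with $Q(s_v)<\rho$. With high probability, at most $\rho T$ neurons of the updated layer are wrong after update $v$. Lemma 5 and theorem 1 finish this case, after enlarging $C$.

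If $s=\infty$, the signal in the first update is $(1+o(1))\alpha^k\mu n$ in probability, and the crosstalk has variance at most $nL$. By Chebyshev's inequality, the expected fraction of errors after that update tends to zero. Lemma 5 applies again.

For part (c), take $\delta$ and $v_0$ as in inequality 3.1, and choose $v_1\ge v_0$ with $s_{v_1}<\delta$. With high probability, $|\hat s_{v_1}|\le\delta$. If $|\hat s_v|\le\delta$ and $v_1\le v\le\theta^{-1/5}$, equation 3.5 gives

$$|\hat s_{v+1}|\le a\sqrt{1+1/v_0}\,G(\delta)+o(1)\le\delta .$$

Thus $\hat s_v$ stays bounded. A positive fraction of the neurons is wrong after each of the first $\theta^{-1/5}=(\log n)^{1/25}$ updates.

For the last assertion, consider $Y^\top WX/(np)$. No update decreases this quantity (Kosko 1988), and it equals the inner product of the overlap vectors of the two layers. Fix $v\ge2$. By lemmas 6 and 7, its value after update $v$ satisfies, with high probability,

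$$\langle w^{(v)},w^{(v+1)}\rangle\ge2\phi(\hat s_v)\sigma(w^{(v)})-o(1)=4\phi(s_v)\phi(s_{v-1})\sqrt{\frac{v-1}v}-o(1).$$

As $v\to\infty$, the main term tends to $4\phi(0)^2=2/\pi$. At $(X_k,Y_k)$, the same quantity has mean $\alpha^k$ and variance at most $L/(np)$, so it tends to $a$ in probability. If $a<2/\pi$, the process passes this value after a bounded number of updates and cannot return to it. ∎

### 3.3 Choice of the Forgetting Constant

Theorem 2 determines how much capacity is lost to noise in the stimulus. For $c>0$, define

$$\kappa(c)=\sup_{0<a<1}\ 2a^2\log(1/a)\,\min\Big\{1,\frac{c^2}{s_*(a)^2}\Big\},\qquad c_*=s_*(e^{-1/2}).$$

**Corollary 2.** *Let $p=rn$, and consider constant factors with $\alpha^t\to0$. Fix $c,\kappa>0$. Let $k\sim\kappa N/(2\log n)$, and use a random stimulus of overlap $\mu=c\sqrt{N/(2n\log n)}$.*

*(a) If $\kappa<\kappa(c)$, some choice of $\alpha$ gives recall within $O(\log\log n)$ updates with high probability.*

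*(b) If $\kappa>\kappa(c)$, every choice gives recall within $(\log n)^{1/25}$ updates with probability $o(1)$.*

*(c) We have $\kappa(c)=1/e$ exactly when $c\ge c_*$. If $c<c_*$ and $\kappa=1/e$, every choice gives recall with probability $o(1)$, however many updates are allowed.*

**Proof of Corollary 2.** Pass to a subsequence with $\alpha^k\to a\in[0,1]$. If $0<a<1$, put $b=2a^2\log(1/a)$. Then $L\sim k/(2\log(1/a))$, and

$$\frac{N\alpha^{2k}}L\sim\frac b\kappa\,2\log n,\qquad s^2=\frac{c^2b}\kappa .$$

Thus $\Lambda_k\to0$ when $b>\kappa$, and $\Lambda_k\to\infty$ when $b<\kappa$.

If $a$ is $0$ or $1$, then $k\alpha^{2k}/L\le(1+o(1))\alpha^{2k}\log\alpha^{-2k}\to0$. With high probability the pair is not stored. This follows from theorem 1 when $L\ge(\log T)^5$, and from the remark after lemma 3 otherwise.

Parts (a) and (b) now follow from theorem 2. For part (c), the function $2a^2\log(1/a)$ has its unique maximum $1/e$ at $a=e^{-1/2}$. The continuity of $s_*$ gives the first assertion. If $\kappa=1/e$, storage requires $a=e^{-1/2}$, and then $s=c$. Since $e^{-1/2}<2/\pi$, theorem 2(c) applies with no limit on the number of updates. ∎

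Numerical iteration of recursion 1.5 gives $c_*\approx0.89$. For $n=p$, the critical overlap of the oldest pair at full capacity is therefore about $0.89/\sqrt{2\log n}$. In particular, at that capacity any fixed rate of random errors below $1/2$ is corrected with high probability.

## 4 Conclusion

For spans $L\ge(\log T)^5$, we have replaced the sufficient condition for storage by the formula $\exp\{-\sum_k\Lambda_k\}$. A constant forgetting factor is asymptotically optimal among all deterministic schedules, and the capacities are $N/(2e\log T)$ and $N/(2e\log NT)$. For proportional layers in the steady state, the same formula gives the probability of exact recall whenever the stimulus is above the threshold $s_*(a)$.

Three cases are not settled here: the exact storage law for spans below $(\log T)^5$, recall at $s=s_*(a)$, and whether failure below the threshold is permanent when $a\ge2/\pi$.
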